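# THE LIMIT OF THE DISCRETE SHAPE GRADIENT IN AN EMBEDDING DOMAIN METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the embedding domain method of Kunisch and Peichl for a planar Poisson problem, the shape gradient is the product of two Lagrange multipliers. We determine the limit of this product for bilinear elements and piecewise constant multipliers when the ratio of the two mesh sizes is a fixed integer $\rho\ge2$. On the curved part of a $C^{1,1}$ graph meeting the Neumann boundary orthogonally, the weak limit is the true gradient times a slope dependent factor $\kappa$, which exceeds one almost everywhere. We then add a penalty $\int W(\dot\gamma)$ with $W''>0$, $W'(0)=0$, and impose box constraints and an integer bound on the slope. The solutions of the discrete optimality system accumulate at stationary points of a different problem, in which $W''$ is replaced by $W''/\kappa$. Such a limit is stationary for the original problem only if it is a vertical line. Local averaging of one multiplier removes the defect.

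AMS (MOS) subject classification: 49Q10, 65N30, 35B27

## 1. Introduction and motivation

This paper is concerned with the discretization, on a fixed grid, of the problem

$$
\begin{cases}
\min J(\gamma)=\int_{\mathcal C}|u-z|^2ds\\
\text{subject to}\quad-\Delta u=f\quad\text{in }\Omega_\gamma=\{\gamma(y)<x<1,\ 0<y<1\},\\
u=0\ \text{ on }\Gamma_\gamma=\{x=\gamma(y)\}\text{ and on }\{x=1\},\qquad \frac{\partial u}{\partial n}=0\ \text{ for }y\in\{0,1\}.
\end{cases}
$$

Kunisch and Peichl [14] extend $u$ and $f$ by zero to $\hat\Omega=(0,1)^2$ and treat the condition on $\Gamma_\gamma$ as a constraint. The multipliers $g$ and $\mu$ of the state and the adjoint equation are then normal derivatives, and

$$DJ(\gamma)\bar\gamma=\int_0^1\mu\,g\,\bar\gamma\,dy.\tag{1.1}$$

For computations they use bilinear elements of size $h$ in $\hat\Omega$ and piecewise constant multipliers on intervals of length $H\approx2h$, and they insert the discrete multipliers $g_h,\mu_h$ into (1.1). The theory of mixed methods, however, controls multipliers only in $H^{-1/2}$, which says nothing about their product. What does $\mu_hg_h$ converge to, and which shape optimization problem is solved when it is used as a gradient?

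We answer both questions for $H=\rho h$ with a fixed integer $\rho\ge2$. Let $\gamma\in W^{2,\infty}$ with $\dot\gamma(0)=\dot\gamma(1)=0$. Then $g_h$ and $\mu_h$ oscillate with a common profile that is independent of the data (Theorem 4.1). Where $\ddot\gamma\neq0$, their product converges weakly to $\kappa(\dot\gamma)\mu g$ (Theorem 5.1). The function $\kappa\geq1$ is given by a cell problem, and $\kappa(s)=1$ if and only if $\rho s$ is an integer (Theorem 3.1).

A positive factor preserves descent directions and zeros of the gradient, which is consistent with the good reconstructions in [14]. It does not preserve the balance between $J$ and a regularization term. Our main result, Theorem 6.1, concerns $J+\int W(\dot\gamma)$ with $W''>0$ and $W'(0)=0$, under box constraints and an integer slope bound. It shows that the method replaces $W''$ by $W''/\kappa$. A perimeter penalty, for instance, becomes anisotropic. No stationary shape of the original problem other than a vertical line is a limit of discrete stationary shapes.

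Error estimates in $H^1\times H^{-1/2}$ for the forward problem are due to Girault and Glowinski [8]. The approximation of optimal shapes by minimizers of the discretized cost, which is a different question from ours, is treated in [11]. In [15], which we know only from its abstract, Kunisch and Peichl give rate of convergence type results for two gradient approximations. A smoothness preserving embedding method is used in [5]. Discrete shape gradients are compared in [13] for fitted meshes and in [2], [3] for unfitted ones. Convergence results for stationary shapes and for gradient flows, with other discretizations, are given in [4], [9]. Closest to the phenomenon studied here is the work of Goza, Liska, Morley and Colonius [10]. They observe numerically that the surface forces of immersed boundary methods keep oscillating under refinement, trace this to a first kind integral equation, and propose a filter. We are not aware of an earlier identification of the limit of the multiplier product or of the resulting shapes.

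Our proofs borrow weighted norms from maximum norm analysis [16], a local correction of the interpolant from [8], and the blow-up method from homogenization [1]. The role of irrational directions is familiar from boundary layer theory [6].

A simple example indicates the source of the oscillation. The piecewise linear interpolant of the kink $(x-c)_+$ has at $x=c$ the value $h\theta(1-\theta)$, where $\theta$ is the fractional part of $c/h$. Along an oblique boundary $\theta$ varies on the scale $h$. The boundary condition is thus perturbed with amplitude and wavelength of order $h$, which suggests a perturbation of order one in the flux. State and adjoint see the same $\theta$, so their errors are correlated.

Section 2 contains the problem formulation. The cell problem is analyzed in Section 3. Sections 4 and 5 treat the multipliers and their product, and Section 6 the stationary points. Two technical lemmas are proved in the appendix.

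## 2. Problem formulation

We fix $0<\nu_0<\nu_1<\bar\nu<1$ and integers $S\ge1$, $\rho\ge2$, and put

$$\mathcal A=\{\gamma\in W^{1,\infty}(0,1):\nu_0\le\gamma\le\nu_1,\ |\dot\gamma|\le S\},$$
$$\mathcal A_0=\{\gamma\in\mathcal A\cap W^{2,\infty}:\dot\gamma(0)=\dot\gamma(1)=0\}.$$

Further, $\mathcal C\subset[\bar\nu,1)\times[0,1]$ is a compact smooth arc meeting $\partial\hat\Omega$ at most in its endpoints, $z\in L^2(\mathcal C)$, and $f\in L^\infty(\hat\Omega)$. We set $\nu_2=(\nu_1+\bar\nu)/2$ and $\alpha=\pi+2\arctan S<2\pi$, and choose $a$ with

$$\tfrac12<a<\tfrac\pi\alpha<1.\tag{2.1}$$

Constants $C$ are independent of the mesh size and of the curve.

For $\zeta\in L^2(\mathcal C)$ let $u$ be the solution of the boundary value problem of Section 1 with the additional line source $\zeta$ on $\mathcal C$, extended by zero. For $\gamma\in\mathcal A_0$ put $g(y)=\frac{\partial u}{\partial n}(\gamma(y),y)=-u_x\sqrt{1+\dot\gamma^2}$. Then

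$$(\nabla u,\nabla v)_{\hat\Omega}-\int_{\Gamma_\gamma}gv\,ds=(f,v)_{\Omega_\gamma}+(\zeta,v)_{\mathcal C}\tag{2.2}$$

for all $v\in H^1(\hat\Omega)$ vanishing at $x=1$. The state corresponds to the data $(f,0)$. The adjoint state and its multiplier $\mu$ correspond to $(0,-2(u-z))$. Formula (1.1) holds for $\gamma\in\mathcal A_0$ and $\bar\gamma\in W^{1,\infty}$. Indeed, after even reflection at $y=0$ and $y=1$ it is Hadamard's formula on a $C^{1,1}$ domain, see [12, Chapter 5].

Let $H=1/M=\rho h$, $\eta_i=iH$ and $I_i=(\eta_i,\eta_{i+1})$. Throughout, $h$ is assumed to be small in terms of the fixed constants. Let $V_h$ be the space of continuous piecewise bilinear functions on the grid of size $h$ which vanish at $x=0$ and $x=1$. Let $\mathcal A_H$ consist of the $\gamma_H\in\mathcal A$ with constant slope $s_i$ on each $I_i$. The scheme of [14] determines $u_h\in V_h$ and $g_h$, constant on each $I_i$, by

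$$
\begin{cases}
(\nabla u_h,\nabla v)_{\hat\Omega}-\int_{\Gamma_{\gamma_H}}g_hv\,ds=(f,v)_{\Omega_{\gamma_H}}+(\zeta,v)_{\mathcal C}&\text{for all }v\in V_h,\\
\int_{I_i}u_h(\gamma_H(y),y)\,dy=0&\text{for all }i.
\end{cases}\tag{2.3}
$$

The functions $\beta_i$ of Section 3 show that the constraints are linearly independent. Hence (2.3) has a unique solution, which depends continuously on $\gamma_H$. The discrete state has the data $(f,0)$, and the discrete adjoint, with multiplier $\mu_h$, has the data $(0,-2(u_h-z))$. The *discrete gradient* is $G_h=\mu_hg_h$.

All objects are extended to even, 2-periodic functions of $y$. Then (2.2) and (2.3) hold on the strip $(0,1)\times\mathbb R$ for test functions with bounded support. We put

$$B(\gamma_H)=H^{-1}\max_{i\in\mathbb Z}|s_i-s_{i-1}|$$

and say that $\gamma_H\to\gamma$ *regularly* if the convergence is uniform and $B(\gamma_H)$ is bounded. The nodal interpolants of any $\gamma\in\mathcal A_0$ converge regularly. With $B=B(\gamma_H)$, the moving average $\tilde\gamma(y)=H^{-1}\int_{y-H/2}^{y+H/2}\gamma_H$ belongs to $\mathcal A_0$ and satisfies

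$$|\ddot{\tilde\gamma}|\le B,\qquad|\dot{\tilde\gamma}-\dot\gamma_H|\le BH,\qquad|\tilde\gamma-\gamma_H|\le\min(SH,BH^2).\tag{2.4}$$

Regular convergence therefore implies $\gamma\in\mathcal A_0$ and convergence in $W^{1,\infty}$.

**Lemma 2.1.** *Let $\gamma\in\mathcal A_0$, $|\ddot\gamma|\le B$ and $|f|_{L^\infty}+|\zeta|_{L^2}\le1$. Put $\Lambda=(1+B)^{1-a}$.*

*(i) In $\{\gamma(y)<x<\nu_2\}$ we have $|\nabla u|\le C\Lambda$, and the $C^{1,1/2}$ norm of $u$ on this set is bounded in terms of $B$.*

*(ii) In $\Omega_\gamma$ we have $u=u^0+u^1$, where*

$$|u^0|_{H^{2-a}(\hat\Omega)}+|u^0|_{H^2((0,\nu_2)\times(0,1))}\le C,\qquad|\nabla^2u^1|\le\frac{C\Lambda}{x-\gamma(y)}.$$

*(iii) For fixed $B$ and $f$, the functions $u$ and $y\mapsto\nabla u(\gamma(y),y)$ depend continuously, in the maximum norm, on $(\gamma,\zeta)\in C[0,1]\times L^2(\mathcal C)$.*

The proof is given in the appendix. It will be essential that $1-a<\frac12$.

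## 3. A cell problem

In this section the mesh size is one. Let $Q$ be the space of continuous piecewise bilinear functions on the grid $\mathbb Z^2$, let $\mathcal I$ denote nodal interpolation, and let $\|\cdot\|$ be the norm of $L^2(\mathbb R^2)$. Consider a graph $\Gamma=\{x=\gamma(y),\ y\in\mathbb R\}$ with $|\dot\gamma|\le S$. With $c_i=\lfloor\gamma(i\rho)\rfloor$ and $A=2\rho S+2$ define

$$m_i(v)=\frac1\rho\int_{i\rho}^{(i+1)\rho}v(\gamma(y),y)\,dy,\qquad\omega_i=[c_i-A,c_i+A]\times[i\rho,(i+1)\rho].$$

The patches $\omega_i$ cover all points within horizontal distance $\rho S+1$ of $\Gamma$. Let $\beta_i\in Q$ equal $\rho$ at the nodes $(j,i\rho+1)$ with $|j-c_i|<A$, and zero at all other nodes. Since $\rho\ge2$, it is supported in $\omega_i$ and $m_j(\beta_i)=\delta_{ij}$. Consequently

$$\Pi v=\mathcal Iv-\sum_im_i(\mathcal Iv)\beta_i$$

satisfies $m_i(\Pi v)=0$ for all $i$.

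Let $D$ be the plane, or a vertical strip bounded by grid lines and containing all $\omega_i$. Put

$$K=\{v\in Q:\ v=0\text{ outside }D,\ m_i(v)=0\text{ for all }i\},$$

and let $K_c$ consist of the elements of $K$ with compact support. Each $v\in K$ has a zero in $\omega_i$, so that by equivalence of norms

$$\max_{\omega_i}|v|\le C|\nabla v|_{L^2(\omega_i)}.\tag{3.1}$$

For $X_0\in\Gamma$ we use the weight $\sigma(X)=(1+|X-X_0|)^{-a}$. By (2.1), $\sigma^2$ is integrable over $\bigcup\omega_i$.

**Lemma 3.1.** *Let $e\in K$ satisfy $\|\sigma\nabla e\|<\infty$ and*

$$|(\nabla e,\nabla v)|\le E\,\|\sigma^{-1}\nabla v\|\quad\text{for all }v\in K_c.$$

*Then $\|\sigma\nabla e\|\le CE$, where $C$ depends only on $\rho$, $S$ and $a$.*

This lemma is also proved in the appendix. Now let $D=\mathbb R^2$, $\gamma(y)=sy+\theta$ with $|s|\le S$, $X_0=(\theta,0)$ and $\ell(x,y)=x-sy-\theta$. For $v$ with compact support,

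$$(\nabla\ell_+,\nabla v)=-(1+s^2)\rho\sum_im_i(v).\tag{3.2}$$

The *cell problem* is to find $U\in K$ with $\|\sigma\nabla(U-\ell_+)\|<\infty$ and numbers $w_i$ such that

$$(\nabla U,\nabla v)=-(1+s^2)\rho\sum_iw_im_i(v)\quad\text{for all }v\in Q\text{ with compact support}.\tag{3.3}$$

**Proposition 3.1.** *The cell problem has a unique solution. There is a continuous function $w(s,\theta)$, 1-periodic in $\theta$, such that $w_i=w(s,\theta+i\rho s)$. Moreover, uniformly in $s$ and $\theta$,*

$$\lim_{n\to\infty}\frac1n\sum_{j=0}^{n-1}w(s,\theta+j\rho s)=1.\tag{3.4}$$

*Proof.* Equation (3.3) means that $(\nabla U,\nabla v)=0$ for $v\in K_c$ and that $w_i=-(\nabla U,\nabla\beta_i)/((1+s^2)\rho)$. Uniqueness thus follows from Lemma 3.1.

The field $p=\nabla(\Pi\ell_+-\ell_+)$ is bounded and supported in $\bigcup\omega_i$, so $\|\sigma p\|\le C$. In the Hilbert space $\{e\in K:\|\nabla e\|<\infty\}$ solve

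$$(\nabla e_n,\nabla v)=-(1_{\{|X|<n\}}p,\nabla v).$$

Lemma 3.1 gives $\|\sigma\nabla e_n\|\le C$. By (3.1) a subsequence converges at every node to some $e\in K$. In view of (3.2), $U=\Pi\ell_++e$ is a solution, and $\|\sigma\nabla(U-\ell_+)\|\le C$.

The same compactness argument, together with uniqueness, shows that $w(s,\theta):=w_0$ is continuous. Translations by $(1,0)$ and $(0,\rho)$ give the periodicity and the formula for $w_i$. In particular the $w_i$ are uniformly bounded.

For (3.4) let $\theta\in[0,1]$, let $1\le t\le n$ be an integer, and take $v=\chi(x)\psi(y)$ with trapezoidal functions $\chi,\psi$. Here $\chi=1$ for $|x|\le An$ and $\chi=0$ for $|x|\ge2An$, while $\psi=1$ on $[0,n\rho]$ and $\psi=0$ outside $(-t\rho,(n+t)\rho)$. Then $\|\sigma^{-1}\nabla v\|\le Cn^a(n/t)^{1/2}$. Subtracting (3.2) from (3.3) we obtain

$$\Big|\sum_{j=0}^{n-1}(w_j-1)\Big|\le C\big(t+n^{a+1/2}t^{-1/2}\big).$$

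For $t=\lceil n^{(2a+1)/3}\rceil$ the right hand side is $o(n)$. □

The classes in which uniqueness holds are nested, so $w$ does not depend on the choice of $S$ and $a$. Integrating (3.4) gives $\int_0^1w\,d\theta=1$. We define the continuous function

$$\kappa(s)=\int_0^1w(s,\theta)^2d\theta=1+\int_0^1(w(s,\theta)-1)^2d\theta.\tag{3.5}$$

**Theorem 3.1.** *If $\rho s\in\mathbb Z$, then $w(s,\cdot)\equiv1$ and $\kappa(s)=1$. For all other slopes $\kappa(s)>1$.*

*Proof.* The first claim follows from (3.4). Let $\rho s\notin\mathbb Z$ and assume that $w(s,\cdot)\equiv1$. We shall compute $U$ up to an affine function and find that it violates the constraints.

*Step 1: The response to a uniform line source.* Let $\varphi(t)=(1-|t|)_+$, with Fourier transform $\hat\varphi(\xi)=(2-2\cos\xi)/\xi^2$, and let $\varphi_{jn}=\varphi(x-j)\varphi(y-n)$. Then

$$\rho\sum_im_i(\varphi_{jn})=b(\ell(j,n)),\qquad b(t)=\int\varphi(t-sy)\varphi(y)\,dy,\qquad\hat b(\xi)=\hat\varphi(\xi)\hat\varphi(s\xi).$$

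For any function $F$ of one variable, the bilinear stencil gives $(\nabla\mathcal I(F\circ\ell),\nabla\varphi_{jn})=(\mathcal LF)(\ell(j,n))$, where

$$\mathcal LF(t)=\frac13\sum_{|k|,|l|\le1}\big(F(t)-F(t+k-sl)\big).$$

The symbol of $\mathcal L$ is

$$d(\xi)=\tfrac13\big[(2-2\cos\xi)(2+\cos s\xi)+(2+\cos\xi)(2-2\cos s\xi)\big]\ge\tfrac13\xi^2\hat\varphi(\xi).$$

Hence $q=\xi^2\hat b/d$ satisfies $0\le q\le3\hat\varphi(s\xi)$. It is even, smooth near $0$, and integrable because $s\ne0$. Define

$$F(t)=\frac1{2\pi}\int q(\xi)\frac{1-\cos t\xi}{\xi^2}\,d\xi.$$

Then $F\in C^2$ is even, $F(0)=0$, $F(1)>0$ and $\mathcal LF=-b$. Moreover $F'$ is bounded, since $(q-q(0)1_{[-1,1]})/\xi$ is integrable and $\int_{-1}^1\xi^{-1}\sin t\xi\,d\xi$ is bounded in $t$.

*Step 2: A consequence of the constraints.* By (3.3) with $w_i=1$, the function $Z=U-(1+s^2)\mathcal I(F\circ\ell)$ is discrete harmonic. It satisfies $\int_{|X|<n}|\nabla Z|^2\le Cn^2$ for $n\geq1$. The Fourier series of its nodal values is therefore a distribution on the torus. It is supported at the origin, the only zero of the symbol of the stencil. So the nodal values are those of a polynomial, and the energy bound forces $Z$ to be affine.

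Put $\Phi(\theta)=\rho\,m_0(\mathcal I(F\circ\ell))$, where both $m_0$ and $\ell$ are formed with $\theta$. This function is continuous and 1-periodic. Since $m_i(U)=0$,

$$\rho\,m_i(Z)=-(1+s^2)\Phi(\theta+i\rho s).$$

The left hand side is affine in $i$ and the right hand side is bounded. Hence

$$\Phi(\theta+\rho s)=\Phi(\theta)\quad\text{for all }\theta.\tag{3.6}$$

*Step 3: The jumps of $\Phi''$.* We have the locally finite sum

$$\Phi(\theta)=\sum_{j,n}F(j-sn-\theta)\,T_{jn}(\theta),\qquad T_{jn}(\theta)=\int_0^\rho\varphi(sy+\theta-j)\varphi(y-n)\,dy.$$

With $\varepsilon_{\pm1}=1$ and $\varepsilon_0=-2$ we have $\varphi''=\sum_{|l|\le1}\varepsilon_l\delta_l$. Thus $T_{jn}\in C^1$ and

$$T_{jn}''(\theta)=\frac1{|s|}\sum_{|l|\le1}\varepsilon_l\,1_{(0,\rho)}(y_l)\,\varphi(y_l-n),\qquad y_l=\frac{j+l-\theta}s.$$

As $F\in C^2$, a jump of $\Phi''$ can only arise when some $y_l$ crosses $0$ or $\rho$. This happens for $\theta\in\mathbb Z$ and for $\theta\in-\rho s+\mathbb Z$, respectively, and these two sets are disjoint.

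At $\theta=0$ only the terms with $n=0$ and $j=-l$ contribute. The jump of $\Phi''$ is

$$-\frac1s\big(F(1)-2F(0)+F(-1)\big)=-\frac{2F(1)}s.$$

At $\theta=-\rho s$ only the terms with $n=\rho$ and $j=-l$ contribute, and the jump is $+2F(1)/s$. By (3.6) the two jumps are equal, which contradicts $F(1)>0$. □

## 4. Oscillation of the multipliers

We return to (2.2) and (2.3) with general data. Put $\theta_i=\gamma_H(\eta_i)/h$, and let $w_h$ be the step function equal to $w(\dot\gamma(\eta_i),\theta_i)$ on $I_i$.

**Theorem 4.1.** *Let $\gamma_H\to\gamma$ regularly and $\zeta_h\to\zeta$ in $L^2(\mathcal C)$. Let $(u_h,g_h)$ solve (2.3) with data $(f,\zeta_h)$, and let $(u,g)$ belong to $\gamma$ and $(f,\zeta)$. Then $u_h\to u$ in $L^2(\mathcal C)$ and*

$$|g_h-w_h\,g|_{L^\infty(0,1)}\to0.$$

The proof rests on the following estimate, which holds on all of $\mathcal A_H$. The objects of Section 3 are now formed with $\Gamma_{\gamma_H}$ and $D=[0,1]\times\mathbb R$ on the grid of size $h$. In particular $\sigma=(1+|X-X_0|/h)^{-a}$. Lemma 3.1 and (3.1) are invariant under this scaling.

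**Proposition 4.1.** *Let $\gamma_H\in\mathcal A_H$, $|f|_{L^\infty}+|\zeta|_{L^2}\le1$ and $\Lambda=(1+B(\gamma_H))^{1-a}$. Let $\tilde u$ be the exact solution for these data and the curve $\tilde\gamma$ of (2.4). Then, for every $X_0\in\Gamma_{\gamma_H}$,*

$$\|\sigma\nabla(u_h-\tilde u)\|\le C\Lambda h,\qquad|g_h|_{L^\infty}\le C\Lambda.\tag{4.1}$$

*Proof.* Put $\delta=|x-\tilde\gamma(y)|$ and $X_0=(x_0,y_0)$. By Lemma 2.1(i) and (2.4), $|m_i(\mathcal I\tilde u)|\le C\Lambda h$, and so $|\nabla(\tilde u-\Pi\tilde u)|\le C\Lambda$ on the patches. Outside the patches $\delta\ge h$ and $\Pi\tilde u=\mathcal I\tilde u$. With Lemma 2.1(ii) we find in all of $D$

$$|\nabla(\tilde u-\Pi\tilde u)|\le\frac{C\Lambda h}{h+\delta}+|\nabla(u^0-\mathcal Iu^0)|.$$

The squared weighted norm of the first term is at most

$$C\Lambda^2h\int_{\mathbb R}(1+|y-y_0|/h)^{-2a}dy\le C\Lambda^2h^2.$$

The squared $L^2$ norm of the second term, per period, is at most $Ch^2$ on the cells contained in $\{x\le\nu_2\}$. On the other cells it is at most $Ch^{2-2a}$, and there $\sigma^2\le Ch^{2a}(1+|y-y_0|)^{-2a}$. Summing over the periods gives

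$$\|\sigma\nabla(\tilde u-\Pi\tilde u)\|\le C\Lambda h.\tag{4.2}$$

Let $\tilde g$ be the multiplier of $\tilde u$. For $v\in K_c$, (2.2) and (2.3) yield

$$(\nabla(u_h-\tilde u),\nabla v)=(f,v)_{\Omega_{\gamma_H}}-(f,v)_{\Omega_{\tilde\gamma}}-\int_{\Gamma_{\tilde\gamma}}\tilde gv\,ds.$$

Both curves lie in the patches. By (3.1), the right hand side is therefore bounded in modulus by

$$C\Lambda h\sum_i|\nabla v|_{L^2(\omega_i)}\le C\Lambda h\,\|\sigma^{-1}\nabla v\|.$$

The function $e=u_h-\Pi\tilde u\in K$ is periodic in $y$, so $\|\sigma\nabla e\|<\infty$. Lemma 3.1 and (4.2) now give the first estimate.

Choosing $X_0\in\omega_i$ we infer $|\nabla u_h|_{L^2(\omega_i)}\le C\Lambda h$. Testing (2.3) with $\beta_i$, for which $\|\nabla\beta_i\|\le C$, gives $H|g_h|\le C\Lambda h$ on $I_i$. □

*Proof of Theorem 4.1.* Let $\tilde u$ belong to $\tilde\gamma$ and $(f,\zeta_h)$. For $X_0\in\hat\Omega$ we have $\sigma\ge h^a/C$ on $\hat\Omega$, so (4.1) gives $|\nabla(u_h-\tilde u)|_{L^2(\hat\Omega)}=O(h^{1-a})$. Together with Lemma 2.1(iii) this proves the first claim.

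For the second claim take arbitrary indices $i=i(h)\in\{0,\dots,M-1\}$. It suffices to show that the error on $I_i$ tends to zero along a further subsequence of any subsequence. We may assume that $\eta_i\to y_0$ and that the fractional parts of $\theta_i$ converge to some $\theta$. Put $s=\dot\gamma(y_0)$, $X_h=(h\lfloor\theta_i\rfloor,\eta_i)$ and

$$U_h(X)=h^{-1}u_h(X_h+hX),\qquad\tilde U_h(X)=h^{-1}\tilde u(X_h+hX).$$

The rescaled strips exhaust the plane. By (2.4) both rescaled curves converge locally uniformly to the line $x=sy+\theta$. By Lemma 2.1, $\nabla\tilde U_h\to c\nabla\ell_+$ almost everywhere and locally boundedly, where $c=-g(y_0)/\sqrt{1+s^2}$.

By (4.1) the norms $\|(1+|X|)^{-a}\nabla(U_h-\tilde U_h)\|$ and the multipliers are bounded. Using (3.1) we pass to a subsequence such that $U_h\to U_*$ at every node and $g_h|_{I_{i+j}}\to g_j^*$ for every $j$. The limit $U_*$ satisfies the constraints on the line, and $\|(1+|X|)^{-a}\nabla(U_*-c\ell_+)\|<\infty$ by Fatou's lemma.

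Test (2.3) with $v((\cdot-X_h)/h)$, where $v\in Q$ has compact support, and divide by $h$. The load is then $O(h)$, and in the limit

$$(\nabla U_*,\nabla v)=\rho\sqrt{1+s^2}\sum_jg_j^*m_j(v).$$

Lemma 3.1 shows that $U_*=cU$. Comparison with (3.3) gives $g_0^*=g(y_0)w(s,\theta)$. Since $g$ and $w$ are continuous, the claim follows. □

## 5. The limit of the discrete gradient

From now on $g,g_h$ belong to the state and $\mu,\mu_h$ to the adjoint. We also consider an averaged gradient. Choose integers $n_h\to\infty$ with $n_hH\to0$, and group the intervals $I_i$ into blocks of between $n_h$ and $2n_h$ consecutive intervals. Let $\bar\mu_h$ be the blockwise mean of $\mu_h$, and put $\bar G_h=\bar\mu_hg_h$.

**Theorem 5.1.** *Let $\gamma_H\to\gamma$ regularly.*

*(i) The sequence $G_h$ is bounded in $L^\infty(0,1)$. Each of its weak-$*$ accumulation points has the form $k\mu g$ with $k\in L^\infty(0,1)$, $k\ge1$, and*

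$$k=\kappa(\dot\gamma)\quad\text{a.e. on }\{\dot\gamma\notin\mathbb Q\}\cup\{\rho\dot\gamma\in\mathbb Z\}.$$

*In particular $k=\kappa(\dot\gamma)>1$ a.e. on $\{\ddot\gamma\ne0\}$.*

*(ii) The averaged gradients $\bar G_h$ converge weak-$*$ to $\mu g$.*

*Proof.* Theorem 4.1 applies first to the state and then to the adjoint. It yields $|G_h-w_h^2\mu g|_{L^\infty}\to0$. Let $k$ be a weak-$*$ accumulation point of $w_h^2$. Since $\theta_{i+1}-\theta_i=\rho s_i$ and $\dot\gamma_H\to\dot\gamma$ uniformly, we have for fixed $n$

$$w_h|_{I_{i+j}}=w\big(\dot\gamma(\eta_i),\theta_i+j\rho\dot\gamma(\eta_i)\big)+o(1),\qquad0\le j<n,\tag{5.1}$$

uniformly in $i$. Let $\kappa_n^-(s)$ and $\kappa_n^+(s)$ be the minimum and the maximum over $\theta$ of

$$\frac1n\sum_{j=0}^{n-1}w(s,\theta+j\rho s)^2.$$

These functions are continuous. Averaging the square of (5.1) over groups of $n$ intervals gives $\kappa_n^-(\dot\gamma)\le k\le\kappa_n^+(\dot\gamma)$ a.e. for every $n$.

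By (3.4) and the Cauchy–Schwarz inequality, $\liminf\kappa_n^-\ge1$. For irrational $s$, Weyl's equidistribution theorem, which is uniform in $\theta$, gives $\kappa_n^\pm(s)\to\kappa(s)$. For $\rho s\in\mathbb Z$ we have $\kappa_n^\pm(s)=1=\kappa(s)$. Finally, $\ddot\gamma=0$ a.e. on each level set of $\dot\gamma$, hence a.e. on $\{\dot\gamma\in\mathbb Q\}$. With Theorem 3.1 this proves (i).

For (ii) split each block into groups of $n$ intervals and a remainder of fewer than $n$. Use (5.1), and let first $h\to0$ and then $n\to\infty$. By (3.4) the block means of $w_h$ tend to one uniformly. Thus $\bar\mu_h\to\mu$ uniformly and $g_h\to g$ weak-$*$. □

The following statements are immediate consequences.

**Corollary 5.1.** *Let $\gamma_H\to\gamma$ regularly. Unless $\ddot\gamma\mu g=0$ a.e., no subsequence of $G_h$ converges weakly to $\mu g$. Nevertheless*

$$\liminf_{h\to0}DJ(\gamma_{\phantom H})G_h\ge\int_0^1(\mu g)^2dy,$$

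*where $DJ(\gamma)$ is extended to $L^\infty$ by (1.1). Moreover, $G_h$ converges weakly to zero if and only if $\mu g=0$.*

## 6. Stationary points of the regularized problem

Let $W\in C^2[-S,S]$ satisfy $W''>0$ and $W'(0)=0$. Positive multiples of $s^2$ and of $\sqrt{1+s^2}$ give Tikhonov and perimeter regularization. We consider

$$(\mathcal P_W)\qquad\min\ J(\gamma)+\int_0^1W(\dot\gamma)\,dy\quad\text{subject to }\gamma\in\mathcal A.$$

We call $\gamma\in\mathcal A_0$ *stationary* for $(\mathcal P_W)$ if

$$\int_0^1\mu g\,(\xi-\gamma)+W'(\dot\gamma)(\dot\xi-\dot\gamma)\,dy\ge0\quad\text{for all }\xi\in\mathcal A.\tag{6.1}$$

By (1.1), every local minimizer that lies in $\mathcal A_0$ is stationary. The discrete optimality system consists of the discrete state and adjoint equations and of

$$\gamma_H\in\mathcal A_H,\qquad\int_0^1G_h(\xi-\gamma_H)+W'(\dot\gamma_H)(\dot\xi-\dot\gamma_H)\,dy\ge0\quad\text{for all }\xi\in\mathcal A_H.\tag{6.2}$$

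Its solutions are the fixed points of the projected gradient method based on $G_h$. Define $W_\rho$ by

$$W_\rho''=\frac{W''}\kappa,\qquad W_\rho'(0)=0,\qquad W_\rho(0)=W(0).$$

**Theorem 6.1.** *(i) System (6.2) has a solution for every sufficiently small $h$. Every sequence of solutions with $h\to0$ has a subsequence converging regularly, and hence in $W^{1,\infty}$, to some $\gamma\in\mathcal A_0$.*

*(ii) Every such limit is stationary for $(\mathcal P_{W_\rho})$.*

*(iii) Such a limit is stationary for $(\mathcal P_W)$ if and only if it is constant.*

*(iv) If $G_h$ is replaced by $\bar G_h$ in (6.2), then (i) remains true and every limit is stationary for $(\mathcal P_W)$.*

*Proof. Step 1: Existence and compactness.* The set $\mathcal A_H$ is compact and convex, and $G_h$ depends continuously on $\gamma_H$. Brouwer's theorem, applied to the projected gradient map, gives a solution.

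Let $\Theta:\mathbb R\to[-S,S]$ be the inverse of $W'$, continued by the constants $\pm S$. It is Lipschitz continuous and preserves signs. The relation $s=\Theta(P)$ means that $P-W'(s)$ lies in the normal cone of $[-S,S]$ at $s$. Let $\psi_0,\dots,\psi_M$ be the hat functions of the boundary mesh. Since $\mathcal A_H$ is a polyhedron, (6.2) yields numbers $P_0,\dots,P_{M-1}$ with $s_i=\Theta(P_i)$ such that, with $P_{-1}=P_M=0$,

$$\int_0^1G_h\psi_j\,dy-(P_j-P_{j-1})\ \begin{cases}\ge0&\text{if }\gamma_H(\eta_j)<\nu_1,\\ \le0&\text{if }\gamma_H(\eta_j)>\nu_0.\end{cases}\tag{6.3}$$

If $\gamma_H(\eta_j)=\nu_0$, then $P_{j-1}\le0\le P_j$, and so $0\le P_j-P_{j-1}\le\int G_h\psi_j$. The case $\gamma_H(\eta_j)=\nu_1$ is symmetric, and otherwise the expression in (6.3) vanishes. In all cases

$$|P_j-P_{j-1}|\le H|G_h|_{L^\infty},\qquad0\le j\le M.\tag{6.4}$$

It follows that $B=B(\gamma_H)\le C|G_h|_{L^\infty}$. At the endpoints we use here that $s_{-1}=-s_0$ and $s_M=-s_{M-1}$.

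Testing (2.3) with $u_h$ shows that the adjoint data are bounded in $L^2(\mathcal C)$. Proposition 4.1, applied to both multipliers, now gives

$$B\le C|G_h|_{L^\infty}\le C(1+B)^{2-2a},$$

with $C$ depending also on $f$, $z$ and $W$. Since $2-2a<1$, both $B$ and $|G_h|_{L^\infty}$ are bounded. This proves (i).

*Step 2: The limit equation.* Pass to a further subsequence such that $G_h\to k\mu g$ weak-$*$ as in Theorem 5.1. By (6.4) we may also assume that the step functions with values $P_i$ converge uniformly to a Lipschitz function $P$. Then $P(0)=P(1)=0$ and $\dot\gamma=\Theta(P)$. Multiply (6.3) by the nodal values of a nonnegative test function supported in $\{\gamma<\nu_1\}$ or in $\{\gamma>\nu_0\}$, and sum over $j$. In the limit

$$k\mu g-\dot P\ge0\ \text{ a.e. on }\{\gamma<\nu_1\},\qquad k\mu g-\dot P\le0\ \text{ a.e. on }\{\gamma>\nu_0\}.\tag{6.5}$$

We claim that $k\mu g=\kappa(\dot\gamma)\mu g$ a.e. By Theorem 5.1 it suffices to consider a level set $\{\dot\gamma=s\}$ with $s\in\mathbb Q$ and $\rho s\notin\mathbb Z$. Such an $s$ differs from $0$ and from $\pm S$. On this set, therefore, $\nu_0<\gamma<\nu_1$ and $P=W'(s)$. Consequently $k\mu g=\dot P=0$ a.e. there. Since $k\ge1$, also $\mu g=0$ a.e. there, and the claim follows.

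*Step 3: The modified penalty.* Define

$$\tilde P(y)=\int_0^{P(y)}\frac{dt}{\kappa(\Theta(t))}.$$

This function is Lipschitz continuous, vanishes at $0$ and $1$, and has the derivative $\dot P/\kappa(\dot\gamma)$. The substitution $t=W'(s)$ shows that $\tilde P-W_\rho'(\dot\gamma)$ lies in the normal cone of $[-S,S]$ at $\dot\gamma$. For $\xi\in\mathcal A$ we thus obtain

$$
\begin{aligned}
\int_0^1\mu g(\xi-\gamma)+W_\rho'(\dot\gamma)(\dot\xi-\dot\gamma)\,dy
&\ge\int_0^1\mu g(\xi-\gamma)+\tilde P(\dot\xi-\dot\gamma)\,dy\\
&=\int_0^1\frac{k\mu g-\dot P}{\kappa(\dot\gamma)}\,(\xi-\gamma)\,dy\ \ge\ 0
\end{aligned}
$$

by (6.5). This proves (ii). The same argument, with $k$ and $\kappa$ replaced by one and with Theorem 5.1(ii), proves (iv).

*Step 4: Common stationary points.* For constant $\gamma$ the two stationarity conditions coincide. Conversely, let $\gamma\in\mathcal A_0$ be stationary for both problems. On the open set $O=\{0<|\dot\gamma|<S\}$ no constraint is active, so

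$$\frac d{dy}W'(\dot\gamma)=\mu g=\frac d{dy}W_\rho'(\dot\gamma)\quad\text{in }O.$$

By Theorem 3.1, $(W-W_\rho)''=W''(1-1/\kappa)$ is positive except at finitely many points. Hence $W'-W_\rho'$ is strictly increasing, and $\dot\gamma$ is constant on each component of $O$. But $\dot\gamma$ is continuous and vanishes at $0$ and $1$, so at the endpoints of a component it takes a value in $\{0,\pm S\}$. Therefore $O$ is empty and $\dot\gamma\equiv0$. □

**Example 6.1.** Let $f=1$, $\mathcal C=\{\bar\nu\}\times[0,1]$, $c_0\in(\nu_0,\nu_1)$ and

$$z(y)=\tfrac12(\bar\nu-c_0)(1-\bar\nu)+\varepsilon\cos\pi y,\qquad\varepsilon\ne0.$$

For $\gamma\equiv c$ we have $u=\frac12(x-c)(1-x)$ and $J=\frac14(1-\bar\nu)^2(c-c_0)^2+\frac12\varepsilon^2$. The choice $\xi\equiv c_0$ in (6.1) shows that only $c=c_0$ can be stationary. For $c=c_0$ no constraint is active, while

$$\mu g=\varepsilon(1-c_0)\frac{\sinh\pi(1-\bar\nu)}{\sinh\pi(1-c_0)}\cos\pi y\not\equiv0.$$

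Thus no constant is stationary. For every $W$ as above and every integer $\rho\ge2$, no sequence of solutions of (6.2) accumulates, as $h\to0$, at a stationary point or a local minimizer of $(\mathcal P_W)$.

**Remark 6.1.** We have not treated noninteger mesh ratios, such as the value $41/20$ on the finest level in [14], nor rates of convergence or numerical values of $\kappa$.

## 7. Appendix

*Proof of Lemma 2.1.* Let $u^0$ solve the problem on all of $\hat\Omega$, with load $(f,v)_{\hat\Omega}+(\zeta,v)_{\mathcal C}$, homogeneous Dirichlet conditions at $x=0,1$ and Neumann conditions at $y=0,1$. By odd and even reflection this is a problem on a torus. Its right hand side is bounded in $H^{-a}$ by the trace theorem, since $a>\frac12$. Hence $u^0$ is bounded in $H^{2-a}\subset L^\infty$. Away from $\mathcal C$ it is locally bounded in $W^{2,4}\subset C^{1,1/2}$.

The function $u^1=u-u^0$ is harmonic in the periodically extended domain $\Omega_\gamma$. It vanishes at $x=1$ and equals $-u^0$ on $\Gamma_\gamma$. So $u^1$ and $u$ are bounded.

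Put $r_0=(\bar\nu-\nu_1)/4$. In polar coordinates about $X_0\in\Gamma_\gamma$, the domain lies in the sector $|\phi|\le\alpha/2$. There $\cos a\phi$ has a positive lower bound by (2.1). For large $C$, the function $Cr^a\cos a\phi-r^2$ is thus a barrier for $\pm u$ in $\Omega_\gamma\cap\{r<r_0\}$. Hence

$$|u|\le C\operatorname{dist}(\cdot,\Gamma_\gamma)^a.$$

Let $r_1=r_0/(1+B)$. In the unit ball, the function $r_1^{-a}u(X_0+r_1\,\cdot)$ and its Laplacian are bounded on the rescaled domain. The function vanishes on a graph whose first and second derivatives are bounded by $S$ and $1$. The local $W^{2,4}$ estimate at the boundary [7, Section 9.5] bounds it in $C^{1,1/2}$ on the part of the domain within the ball of radius $\frac12$. Thus $|\nabla u|\le Cr_1^{a-1}$ within distance $r_1/2$ of $\Gamma_\gamma$. At a point with $x\le\nu_2$ and distance $\delta\ge r_1/2$, the interior estimate on a ball of radius $\min(\delta,r_0)$ gives $|\nabla u|\le C\delta^{a-1}$ and a local $C^{1,1/2}$ bound. This proves (i).

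By (i), interior estimates and odd reflection at $x=1$, we have $|\nabla u^1|\le C\Lambda$ in $\Omega_\gamma$. The derivative estimate for harmonic functions now gives (ii).

In (iii), the dependence on $\zeta$ is controlled by linearity and the bounds above. For two curves and the same data, the difference of the solutions is harmonic in the intersection of the domains. By (i) and the maximum principle it is bounded by $C\Lambda$ times the uniform distance of the curves. Convergence of the gradients on the curves follows from the $C^{1,1/2}$ bound and the Arzelà–Ascoli theorem, applied to $u(\gamma(y)+x,y)$. □

*Proof of Lemma 3.1.* Let $(r,\phi)$ be polar coordinates about $X_0$, and let $R=(r^2+L^2)^{1/2}$ with $L\ge1$ to be chosen. Until then, constants are independent of $L$. Put

$$Y_1=\|R^{-a}e_r\|,\qquad Y_2=\|R^{-a}r^{-1}e_\phi\|,\qquad Y^2=Y_1^2+Y_2^2=\|R^{-a}\nabla e\|^2.$$

*Step 1: A Hardy inequality.* Each circle about $X_0$ meets the upper and the lower half of $\Gamma$, in directions within $\arctan S$ of the vertical. Two such points divide it into arcs of angle at most $\alpha$. On each arc subtract from $e$ the affine function of $\phi$ with the same end values, and apply Wirtinger's inequality. This gives

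$$|e(r,\cdot)|_{L^2(0,2\pi)}\le\frac\alpha\pi|e_\phi(r,\cdot)|_{L^2(0,2\pi)}+C\Big(\sum_{X\in\Gamma,\ |X-X_0|=r}e(X)^2\Big)^{1/2}.$$

Take the norm in $L^2(R^{-2a-2}r\,dr)$. By the area formula and (3.1), the square of the last contribution is at most

$$C\int_\Gamma R^{-2a-1}e^2ds\le CL^{-1}Y^2.$$

Hence

$$\|R^{-a-1}e\|\le\frac\alpha\pi Y_2+CL^{-1/2}Y.\tag{A.1}$$

*Step 2: Coercivity.* Let $\chi$ be a smooth cutoff function equal to one near the origin. For $n\ge L$ put $\psi_n=\chi((X-X_0)/n)R^{-2a}$. Then $|\nabla^j\psi_n|\le CR^{-2a-j}$ for $j\le2$. By dominated convergence, (A.1) and $2Y_1Y_2\le Y^2$,

$$\lim_{n\to\infty}(\nabla e,\nabla(\psi_ne))\ge Y^2-2aY_1\|R^{-a-1}e\|\ge\Big(1-\frac{a\alpha}\pi-CL^{-1/2}\Big)Y^2.\tag{A.2}$$

*Step 3: A discrete test function.* Let $v_n=\Pi(\psi_ne)\in K_c$, and write $\psi=\psi_n$. On a cell $T$ with center $X_T$,

$$\psi e=\psi(X_T)e+e(X_T)(\psi-\psi(X_T))+(\psi-\psi(X_T))(e-e(X_T)).$$

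The first term is reproduced by $\mathcal I$. The interpolation error of the second is controlled by $|e(X_T)|\max_T|\nabla^2\psi|$, and that of the third by $\max_T|\nabla\psi|\max_T|\nabla e|$. Therefore

$$|\psi e-\mathcal I(\psi e)|_{W^{1,\infty}(T)}\le CR(X_T)^{-2a-1}\big(|\nabla e|_{L^2(T)}+|R^{-1}e|_{L^2(T)}\big).$$

Since $m_i(e)=0$, we obtain from (3.1), for any $X_i\in\omega_i$,

$$|m_i(\psi e)|=|m_i((\psi-\psi(X_i))e)|\le CR(X_i)^{-2a-1}|\nabla e|_{L^2(\omega_i)}.$$

These two estimates also control the coefficients $m_i(\mathcal I(\psi e))$ in the definition of $\Pi$. Summing their squares and using (A.1), we find

$$\|R^a\nabla(\psi_ne-v_n)\|\le CL^{-1}Y,\qquad\|R^a\nabla v_n\|\le CY.\tag{A.3}$$

By (A.2), (A.3) and the hypothesis,

$$\Big(1-\frac{a\alpha}\pi-CL^{-1/2}\Big)Y^2\le\liminf_{n\to\infty}(\nabla e,\nabla v_n)\le CEY.$$

In view of (2.1) we can fix $L$ so large that the factor on the left is positive. Then $R^{-a}$ and $\sigma$ are comparable, and the lemma follows. □
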